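# Examples of locking and breakdown in collective multigrid for control-constrained optimization with uncertain inputs

Claude

*Autonomous unpublished manuscript*

**Abstract.** The collective multigrid method of Ciaramella, Nobile and Vanzan is observed to be robust in the regularization parameter $\nu$ for linear-quadratic control under uncertainty. We show that this robustness does not extend to their semismooth Newton systems. The main result concerns one space dimension, a spatially constant random coefficient, damping $1/2$, and any fixed, sufficiently large number of smoothing steps. If the V-cycle descends to mesh size $1/2$, one suitably placed inactive node makes its convergence factor at least $1-Ch^\gamma$, $\gamma>0$, in the limit $\nu\to0$. Lumping the control term does not help. For the lumped system, however, the limiting factor is at most $1/2$ when the coarsest mesh is fine enough. In two dimensions we prove, for arbitrary smoothing parameters, a lower bound on the number of cycles that holds as long as the scaled residuals stay bounded. We also give four inactive nodes that make the unlumped coarsest matrix singular for some $\nu>0$, whatever the samples, when at least four levels are used.

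**Keywords:** multigrid, optimization under uncertainty, semismooth Newton method, locking

## 1 Introduction

This work studies the limits of collective multigrid for systems of the form

$$
M y_j+A_jp_j=f_j,\qquad Mu-\nu^{-1}M\chi\,\bar p=f_0,\qquad A_jy_j-Mu=f_j',\qquad j=1,\dots,N. \tag{1}
$$

Here $A_j$ is the stiffness matrix of the $j$-th sample of a random diffusion coefficient, $M$ is the mass matrix, and $\bar p$ is the sample mean of the adjoint states. The diagonal matrix $\chi$ is the indicator of the set $\mathcal I$ of inactive nodes. One such system arises at each semismooth Newton step for a control problem with box constraints and an $L^1$ penalty [1, 2].

Ciaramella, Nobile and Vanzan [1] solve (1) by a Galerkin V-cycle whose smoother updates all unknowns of a node together. For $\chi=I$ they prove two-level convergence in a one-dimensional model and observe iteration counts that hardly depend on $\nu$. With constraints, their average count grows from 23 at $\nu=10^{-2}$ to between 41 and 59 at $\nu=10^{-8}$, where five nodes remain inactive [1, Section 4.1]. This leaves open whether the loss is a bounded factor. If it were, one could hope for a theorem of the usual kind: convergence uniform in $h$, $\nu$ and $\mathcal I$, given enough smoothing steps.

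We show that no such theorem holds, and we give two further obstructions.

- Theorem 7 treats one dimension, spatially constant samples, damping $1/2$, and $m\ge m_0$ smoothing steps. The inactive nodes are well separated and belong only to the finest mesh. If the coarsest mesh fails to separate them from each other or from the boundary, the limiting convergence factor for $\nu\to0$ is at least $1-Ch^\gamma$. If the coarsest mesh is fine enough and the control term is lumped, that factor is at most $1/2$.
- Proposition 8 treats a line of inactive nodes in two dimensions, with any fixed coarsest mesh and any number of smoothing steps. For $\nu=h^4$ it forces a number of cycles of order at least $\nu^{-1/4}$, provided the scaled residuals stay bounded.
- Proposition 9 shows that in two dimensions, with four or more levels, the coarsest Galerkin matrix of (1) can be singular.

The constants $m_0$ and $\gamma$ are not explicit. In particular, Theorem 7 is not claimed for the value $m=2$ used in [1].

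For deterministic problems without constraints, collective smoothers were analyzed in [3], and convergence uniform in $h$ and $\nu$ was proved in [4]. Constrained problems are treated by multigrid in [5, 6, 7], and bang-bang computations appear in [5]. He and Liu [7] apply collective Jacobi smoothing to the Newton matrices, but their analysis covers the unconstrained case. The preconditioners of [8, 9] act on the reduced Hessian instead. Wong [10] constructs divergent V-cycles for scalar problems whose coarse matrices violate the Galerkin relation. We know of no earlier lower bound for the Galerkin collective V-cycle applied to (1).

The closest idea comes from nearly singular problems, where the smoother must act on the kernel of the penalized term [11, 12]. In (1) the penalty is node-wise on the finest mesh, so the difficulty is absent there. Coarsening creates it. The constraint that $\bar p$ vanish at one point makes every intermediate smoother freeze $\bar p$ on a whole cell, and hence freeze its slope.

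Most of the work lies in turning this observation into an eigenvalue, since the system is indefinite and the iteration is not normal. We use a summation over levels in the spirit of [13], contour estimates for powers of difference operators as in [14], and perturbation determinants [15]. All the estimates we need are proved below.

Section 2 recalls the control problem. Section 3 describes the scheme and contains the one-dimensional analysis. Sections 4 and 5 give the two-dimensional examples, and Section 6 concludes.

## 2 A nonsmooth optimal control problem under uncertainty

Let $\mathcal D=(0,1)^d$ with $d\in\{1,2\}$. Let $\kappa_1,\dots,\kappa_N$ be bounded, uniformly positive samples of the diffusion coefficient. Write $\widehat{\mathbb E}[X]=\sum_j\zeta_jX_j$, with positive weights of sum one. For $u_a<0<u_b$ and $\nu,\beta>0$, the problem is

$$
\min_{u_a\le u\le u_b}\ \tfrac12\widehat{\mathbb E}\big[\|y-y_d\|_{L^2}^2\big]+\tfrac\nu2\|u\|_{L^2}^2+\beta\|u\|_{L^1},
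\qquad -\nabla\cdot(\kappa_j\nabla y_j)=u,\quad y_j\in H_0^1(\mathcal D).
$$

We use piecewise linear elements on uniform meshes of size $h_\ell=2^{-\ell}$, $\ell_0\le\ell\le L$, where $1\le\ell_0<L$. For $d=2$, each square is cut by its diagonal of direction $(1,1)$. We put $H=h_{\ell_0}$ and $h=h_L$. The finite element spaces are $V_\ell$, with nodal bases $\phi_i^\ell$, and functions are identified with their nodal vectors.

In the discrete optimality condition of [1], $u$ is a node-wise function of $\bar p=\widehat{\mathbb E}[p]$. A node is inactive if $\bar p-\beta\in[0,\nu u_b]$ or $\bar p+\beta\in[\nu u_a,0]$ there. The Newton matrix is that of (1), and it depends on the iterate only through $\mathcal I$.

**Remark 1 (Every inactive set occurs at a solution).** Choose a nodal vector $q$ whose inactive set is $\mathcal I$, and let $u$ be the associated control. Since $\widehat{\mathbb E}[A^{-1}]$ is positive definite, we can define $y_d$ by
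$$\widehat{\mathbb E}[A^{-1}]My_d=q+\widehat{\mathbb E}[A^{-1}MA^{-1}]Mu.$$
Then $\bar p=q$, so $u$ satisfies the discrete optimality condition.

## 3 Collective multigrid scheme

Adding the second equation of (1) to the third eliminates $u$ and gives the operator

$$
S(y,p)=\big(My_j+A_jp_j,\ \ A_jy_j-\nu^{-1}K\bar p\big)_{j=1}^N,\qquad K=M\chi. \tag{2}
$$

This row operation is the same at every node. It therefore commutes with Galerkin coarsening and with taking nodal diagonal blocks. Hence Algorithm 1 of [1] produces the same iterates $(y,p)$ for (1) and for (2). We also consider the *lumped* variant $K=h^d\chi$, with all other blocks unchanged.

Let $P_\ell:V_\ell\to V_L$ be the inclusion and $S_\ell=P_\ell^\top SP_\ell$. Define $M_\ell$, $A_{j,\ell}$ and $K_\ell$ in the same way. The V-cycle solves exactly on level $\ell_0$. On every other level it performs $m$ collective Jacobi steps, with damping $\theta\in(0,1]$, before and after the coarse correction. Its error propagation matrix is denoted by $T_\nu$.

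Fix a node $i$ of level $\ell$. Let $(\varrho_j,\sigma_j)$ be the entries at that node of $P_\ell^\top S$ applied to the current error, and put $\alpha_j=(A_{j,\ell})_{ii}$. With the level index omitted, the correction at the node solves

$$
M_{ii}\Delta y_j+\alpha_j\Delta p_j=-\theta\varrho_j,\qquad \alpha_j\Delta y_j-\nu^{-1}K_{ii}\Delta\bar p=-\theta\sigma_j. \tag{3}
$$

Eliminating $\Delta y_j$ and averaging over $j$ gives

$$
\Delta\bar p=-\theta\,\frac{\widehat{\mathbb E}[\varrho/\alpha-M_{ii}\sigma/\alpha^2]}{1+\nu^{-1}K_{ii}M_{ii}\widehat{\mathbb E}[\alpha^{-2}]}. \tag{4}
$$

We call the node *locked* if $\phi_i^\ell$ does not vanish on all of $\mathcal I$, and *free* otherwise. At free nodes $K_{ii}=0$. Since $M$ and $P_\ell$ have nonnegative entries, both variants satisfy

$$
(K_\ell)_{ii}\ge\tfrac12h^d\sum_{x\in\mathcal I}\phi_i^\ell(x)^2. \tag{5}
$$

Thus the denominator of (4) tends to infinity at locked nodes as $\nu\to0$.

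### 3.1 Convergence analysis

We work with the finite element version of the model problem in [1, Section 3.1].

**Assumption 1.** We have $d=1$, $\kappa_j\equiv\eta_j>0$ and $\theta=1/2$. Every point of $\mathcal I$ is an odd multiple of $h$. Distinct points of $\mathcal I\cup\{0,1\}$ are at distance at least $\delta$.

In this subsection $C$ and $c$ are positive absolute constants, and subscripts indicate any further dependence.

We first reduce to one sample. Let $S^1$ be the operator (2) with $N=1$, $\eta_1=1$, and $\nu$ replaced by $\nu/\widehat{\mathbb E}[\eta^{-2}]$. Then $S\mathcal J=\mathcal J'S^1$, where
$$\mathcal J(y,p)=(y/\eta_j,\,p/\eta_j^2)_j,\qquad \mathcal J'(\varrho,\sigma)=(\varrho/\eta_j,\,\sigma)_j.$$
The same identity holds for all coarse matrices and their nodal blocks. So $T_\nu$ acts on the range of $\mathcal J$ as the one-sample cycle.

The term containing $K$ takes values in the range of $\mathcal J'$. On the quotient by the range of $\mathcal J$, the cycle therefore acts as it does for $\mathcal I=\emptyset$. In that case the samples decouple, $\nu$ disappears, and each $\eta_j$ can be scaled out. Consequently, *the spectrum of $T_\nu$ consists of the one-sample spectrum and of $\nu$-independent eigenvalues of the one-sample cycle with $\mathcal I=\emptyset$*. We now take $N=1$ and $\eta_1=1$.

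Next we pass to the limit $\nu\to0$. Introduce $w=\nu^{-1}p|_{\mathcal I}$, extended by zero, and write the second component of (2) as $Ay-Kw$. At a locked node put $\Delta p_i=\nu\omega_i$. Then (3) becomes

$$
M_{ii}\Delta y_i+\nu A_{ii}\omega_i=-\tfrac12\varrho_i,\qquad
A_{ii}\Delta y_i-K_{ii}\omega_i=-\tfrac12\sigma_i,\qquad
\Delta w=\sum_{i\text{ locked}}\omega_i\,\phi_i^\ell|_{\mathcal I}. \tag{6}
$$

Let $E_\ell v=v|_{\mathcal I}$ for $v\in V_\ell$. If $\ell<L$, every $v\in V_\ell$ is affine on $[x-h,x+h]$ for $x\in\mathcal I$. Hence $P_\ell^\top Kw=hE_\ell^\top w$ in both variants. The coarsest correction is the solution, with $\Delta w$ in the range of $E=E_{\ell_0}$, of

$$
M\Delta y+A\Delta p=-\varrho,\qquad A\Delta y-hE^\top\Delta w=-\sigma,\qquad E\Delta p=\nu\Delta w. \tag{7}
$$

**Lemma 2 (Limit iteration).** *Equations (6) and (7), with (3) at free nodes, define a cycle on triples $(y,p,w)$ for every $\nu\ge0$. For $\nu=0$ it leaves $X=\{p|_{\mathcal I}=0\}$ invariant. Let $T_0$ be its restriction to $X$. Then the eigenvalues of $T_\nu$ converge to those of $T_0$ as $\nu\to0$.*

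*Proof.* The determinant in (6) is $-M_{ii}K_{ii}-\nu A_{ii}^2\ne0$. A homogeneous solution of the square system (7) satisfies $\Delta y^\top M\Delta y+h\nu|\Delta w|^2=0$. Hence $\Delta y=0$, then $\Delta p=0$ and $E^\top\Delta w=0$. As $\Delta w$ lies in the range of $E$, it vanishes too. All steps are thus well defined and continuous in $\nu\ge0$.

Each step preserves the space $\{p|_{\mathcal I}=\nu w\}$. This space has the coordinates $(y,p|_{\mathcal I^c},w)$ for every $\nu\ge0$. For $\nu>0$ the restriction to it is similar to $T_\nu$. ∎

From now on $\nu=0$. On the levels $\ell<L$, and on level $L$ in the lumped case, $w$ enters a smoothing step only through the equation for $\omega_i$. In (7) it can be absorbed into $\Delta w$. On these levels the corrections of $(y,p)$ therefore depend only on the residual of

$$
S_\ell^\circ=\begin{pmatrix}M_\ell&A_\ell\\A_\ell&0\end{pmatrix}.
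$$

We describe a pair $(y,p)\in V_\ell^2$ by the coordinates
$$e=(y,r),\qquad r=h_\ell^{-1}(M_\ell y+A_\ell p),\qquad \|e\|^2=h_\ell\sum_i|e_i|^2.$$
Let $(Qv)_i=(v_{i-1}+v_{i+1})/2$, with zero boundary values, and let $g=(1+Q)/2$. Then $A_\ell=2h_\ell^{-1}(1-Q)$ and $M_\ell=h_\ell(2+Q)/3$.

By (3) and (6), $\Delta y=-(1-g)y$ at free nodes and $\Delta y=-\frac34r$ at locked nodes. At all nodes,

$$
\Delta p=-h_\ell^2\big(\tfrac14r+\tfrac13\Delta y\big),\qquad\text{hence}\qquad \Delta r=-(1-g)r+Q\Delta y. \tag{8}
$$

A smoothing step is therefore

$$
G_\ell=G_\circ+BF,\qquad
G_\circ=\begin{pmatrix}g&0\\Q(g-1)&g\end{pmatrix},\qquad
Bf=\begin{pmatrix}f\\Qf\end{pmatrix},\qquad
Fe=\mathbf 1_{\rm locked}\big((1-g)y-\tfrac34r\big). \tag{9}
$$

The symmetric bilinear form of $S_\ell^\circ$ reads
$$\langle e,e'\rangle_\ell=h_\ell(y\cdot r'+r\cdot y')-y^\top M_\ell y'.$$
Relative to $\|\cdot\|$, the operator representing it and the inverse of that operator have norm at most $2$. Both $G_\ell$ and $G_\circ$ are self-adjoint for this form. Indeed, in the variables $(y,p)$ they equal $I-\mathcal RS_\ell^\circ$ with $\mathcal R$ symmetric. The block of $\mathcal R$ at a locked node is $\frac12\operatorname{diag}(M_{ii}^{-1},0)$.

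Let $P$ be the inclusion of $V_{\ell-1}^2$ in $V_\ell^2$, and let $\Pi=(S_{\ell-1}^\circ)^{-1}P^\top S_\ell^\circ$ be its adjoint for these forms. In one dimension the Ritz projection is nodal interpolation, so $\Pi(y,r)$ is $(y,gr)$ sampled at the even nodes. In particular $\|\Pi\|$, $\|P\|$ and $\|G_\ell\|$ are at most $C$. The cycle started on level $\ell$ acts on $e$ by

$$
\widehat T_\ell=G_\ell^m\big(I-P\Pi+P\widehat T_{\ell-1}\Pi\big)G_\ell^m, \tag{10}
$$

where $\widehat T_{\ell_0}$ is given by (7). To estimate it, define

$$
\mathfrak a_\ell(e,e')=\langle(I-P\Pi)e,e'\rangle_\ell,\qquad
[e]^2=\|(1-g)^{1/2}e\|^2+h_\ell\sum_{i\text{ locked}}|e_i|^2 .
$$

The first term of $[e]^2$ equals $\frac14h_\ell\sum_i|e_{i+1}-e_i|^2$.

**Lemma 3 (Defect of the coarse correction).** *For any set of locked nodes, $|\mathfrak a_\ell(G_\ell e,G_\ell e')|\le C[e][e']$.*

*Proof.* Let $J=\operatorname{diag}((-1)^i)$. For a pair $(y,r)$, let $v=(1-J)(1-g)y$, which is the error of coarse interpolation of $y$. Put $t=r-h_\ell^{-1}M_\ell y$. Expanding $\langle e,e'\rangle_\ell-\langle\Pi e,\Pi e'\rangle_{\ell-1}$ gives

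$$
\mathfrak a_\ell(e,e')=h_\ell(v\cdot t'+v'\cdot t)+v^\top M_\ell v'. \tag{11}
$$

Apply this to $G_\circ e$ and $G_\circ e'$. Since $Jg=(1-g)J$, the vector $v$ of $G_\circ e$ is $(1-g)\big(gy-J(1-g)y\big)$. Thus $v=(1-g)^{1/2}\tilde v$ with $\|\tilde v\|\le2\|(1-g)^{1/2}y\|$. The vector $t$ of $G_\circ e$ is obtained from $e$ by fixed polynomials in $Q$. Therefore

$$
|\mathfrak a_\ell(G_\circ e,G_\circ e')|\le C\|(1-g)^{1/2}e\|\,\|(1-g)^{1/2}e'\|. \tag{12}
$$

The remaining terms contain $BFe$ or $BFe'$. By (9) and (11) they form a banded bilinear expression in the values of $e$ and $e'$ within four nodes of a locked node. Each such value is a locked value plus at most four differences. The Cauchy–Schwarz inequality concludes the proof. ∎

The next lemma shows that the locked smoother behaves like a heat semigroup.

**Lemma 4 (Powers of the locked smoother).** *Let $G$ be the operator (9) on $\mathbb Z$, with locked set $\{0,1\}$ or $\{0\}$. Let $W_m=G^m-G_\circ^m$, and let $\nabla$ be the forward difference in $i$. For all large $m$,*

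$$
\begin{aligned}
|G_\circ^m(i,j)|+\sqrt m\,|\nabla G_\circ^m(i,j)|&\le Cm^{-1/2}\exp\big(-c|i-j|/\sqrt m\big),\\
|W_m(i,j)|+\sqrt m\,\mathbf 1_{i\ne0}|\nabla W_m(i,j)|&\le Cm^{-1/2}\exp\big(-c(|i|+|j|)/\sqrt m\big).
\end{aligned}
$$

*Let $m\to\infty$. If $(i-j)/\sqrt m\to s$, then $\sqrt m\,G_\circ^m(i,j)$ has a limit depending only on $s$. If $(i,j)/\sqrt m\to(s,t)$ with $st\ne0$, then $\sqrt m\,W_m(i,j)$ has a limit depending only on $(s,t)$ and the locked set.*

*Proof.* For $z\notin[0,1]$ write $\mu=2z-1=\cosh\tau$, with $\operatorname{Re}\tau>0$ and $|\operatorname{Im}\tau|\le\pi$. Put $\lambda=\exp(-\tau)$. Then $z-1=\sinh^2(\tau/2)$, and
$$R=(z-g)^{-1}=2(\mu-Q)^{-1},\qquad R(i,j)=2\lambda^{|i-j|}/\sinh\tau.$$
From (9),

$$
(z-G_\circ)^{-1}=\begin{pmatrix}R&0\\Q(g-1)R^2&R\end{pmatrix},\qquad
(z-G_\circ)^{-1}B=\begin{pmatrix}R\\(z-1)QR^2\end{pmatrix}.
$$

Use $QR=\mu R-2$ and $(1-g)R=1-(z-1)R$. The entries of these two operators, and those of $F(z-G_\circ)^{-1}$ before restriction to the locked set, become combinations of
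$$1,\qquad R,\qquad (z-1)R^2=-\tanh(\tau/2)\,\partial_\tau R,$$
with coefficients polynomial in $z$. The identity does not occur in $(z-G_\circ)^{-1}B$.

By the Woodbury formula,

$$
(z-G)^{-1}-(z-G_\circ)^{-1}=(z-G_\circ)^{-1}B\,\Phi^{-1}F(z-G_\circ)^{-1}. \tag{13}
$$

Here $\Phi=I-F(z-G_\circ)^{-1}B$ is the compression to the locked set of
$$(z-1)\big(R+\tfrac34QR^2\big)=(\mu-1)\big(-\tfrac32\mu\,\partial_\mu-\tfrac12\big)(\mu-Q)^{-1}.$$

For the locked set $\{0,1\}$, the compression of $(\mu-Q)^{-1}$ has eigenvectors $\psi_\pm=(1,\pm1)$ and eigenvalues $2\lambda/(1\mp\lambda)$. For $\{0\}$ it equals $1/\sinh\tau$, and we put $\psi_0=1$. Differentiation gives the eigenvalues of $\Phi$:

$$
\Phi_\pm=\frac{(1-\lambda)\,q(\pm\lambda)}{2(1+\lambda)(1\mp\lambda)^2},\qquad q(\lambda)=2+\lambda+4\lambda^2-\lambda^3,\qquad
\Phi_0=\frac{(\mu-1)(2\mu^2+1)}{2\sinh^3\tau}.
$$

The cubic $q$ has a root in $(4,5)$, which is excluded by $|\lambda|<1$. Its other two roots have sum in $(-1,0)$ and product in $(2/5,1/2)$, so they are complex conjugate. At a zero of $\Phi_\pm$ we therefore have
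$$|z|=\frac{|1+\lambda|^2}{4|\lambda|}<\frac{5/2}{4\sqrt{2/5}}<1.$$
At a zero of $\Phi_0$ we have $|z|^2=3/8$. Fix $r_0\in(3/4,1)$ larger than all these moduli.

Let $\mathcal L_m$ be the boundary of
$$\{|z|<r_0\}\ \cup\ \{|z-1|<1/m\}\ \cup\ \{|z-1|<2^{-1/2},\ |\arg(1-z)|<\pi/4\}.$$
It encloses the spectra of $G$ and $G_\circ$. For large $m$, on $\mathcal L_m$ we have

$$
|z|^m\le C\exp(-cm|z-1|),\qquad \operatorname{Re}\tau\asymp|\tau|\asymp|z-1|^{1/2}\ge m^{-1/2}. \tag{14}
$$

Put $d_i=|i-\frac12|$ for the pair and $d_i=|i|$ for the single node. Then

$$
(R\psi_+)_i=\frac{2\exp(-\tau d_i)}{\sinh(\tau/2)},\qquad
(R\psi_-)_i=\frac{2\operatorname{sign}(\frac12-i)\exp(-\tau d_i)}{\cosh(\tau/2)},\qquad
(R\psi_0)_i=\frac{2\exp(-\tau d_i)}{\sinh\tau}.
$$

At $\tau=0$ the functions $\Phi_+$ and $\Phi_0$ have a simple pole and $\Phi_-$ has a simple zero. Hence each entry of (13) is a finite sum of terms

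$$
\pm\,\tau^{-1}a(\tau)\,(\tau d_i)^k(\tau d_j)^l\exp\big(-\tau(d_i+d_j)\big),\qquad k,l\in\{0,1\}. \tag{15}
$$

Each $a$ is analytic at $0$ and bounded on the contours. The sign depends only on the sides of $1/2$ on which $i$ and $j$ lie. Some terms are present only when $j$ is locked.

Up to a constant, which integrates to zero, the entries of $(z-G_\circ)^{-1}$ have the same form, with $|i-j|$ and $0$ in place of $d_i$ and $d_j$.

Now integrate against $z^m/(2\pi\mathrm i)$ over $\mathcal L_m$. By (14), a term (15) contributes at most
$$C\exp\big(-c(d_i+d_j)/\sqrt m\big)\int_{\mathcal L_m}\frac{\exp(-cm|z-1|)}{|z-1|^{1/2}}\,|dz|,$$
and the integral is $O(m^{-1/2})$. A difference in $i$ that preserves the sign gains a factor $C|\tau|$, which makes the integral $O(m^{-1})$. For the limits, substitute $z=1+\xi/m$, note that $\sqrt m\,\tau\to2\sqrt\xi$, and use dominated convergence. ∎

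**Lemma 5 (The downward sweep).** *There is an absolute constant $m_1$ such that the following holds for $m\ge m_1$. Let $\ell_*\le n$ and $h_{\ell_*}\le\delta/(20m)$. Suppose that $n<L$, or that $n=L$ and $K$ is lumped. Given $e_n=e$, put $e_{\ell-1}=\Pi G_\ell^me_\ell$. Then*

$$
\|e_{\ell_*}\|\le C\|e\|,\qquad \sum_{\ell_*<\ell\le n}[G_\ell^{m-1}e_\ell]^2\le Cm^{-1/2}\|e\|^2 .
$$

*Proof. Step 1: localization.* The whole sweep enlarges supports by at most $(2m+1)h_{\ell_*}\le3\delta/20$. Split $e$ by assigning each node to a nearest point of $\mathcal I\cup\{0,1\}$. During the sweep each piece meets only its own boundary point or locked nodes, and it overlaps only the adjacent pieces. Extend the two boundary pieces by odd reflection.

It thus suffices to work on the whole line with at most one inactive point, which we place at the origin. We identify grid functions with step functions and put $s_\ell=\sqrt m\,h_\ell$.

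*Step 2: the sweep without locking.* Let $e_n^\circ=e$ and $e_{\ell-1}^\circ=\Pi G_\circ^me_\ell^\circ$. We claim that for $m\ge8$,

$$
\|e_\ell^\circ\|\le C\|e\|,\qquad
\sum_{\ell\le n}\|(1-g)^{1/2}G_\circ^{m-1}e_\ell^\circ\|^2\le\frac Cm\|e\|^2,\qquad
\sum_{\ell<n}s_\ell\|e_\ell^\circ\|_\infty^2\le C\|e\|^2. \tag{16}
$$

For this step, translate and rescale so that level $\ell=n-k$ is $2^k\mathbb Z$. On that level $g$ has symbol $g_k=\cos^2(2^{k-1}\xi)$. Put
$$\Theta_k=\prod_{j<k}g_j=\Big(\frac{\sin(2^{k-1}\xi)}{2^k\sin(\xi/2)}\Big)^2.$$
The translates of $\Theta_k$ by the $2^k$ multiples of $2\pi2^{-k}$ sum to one. Suppose that $v$ is obtained from $e$ by applying a multiplier $\Sigma$ and sampling on $2^k\mathbb Z$. The aliasing formula and the Cauchy–Schwarz inequality give

$$
\|v\|^2\le\frac1{2\pi}\int_{-\pi}^{\pi}|\Sigma|^2\,\Theta_k^{-1}|\hat e|^2\,d\xi. \tag{17}
$$

The multiplier of $e_\ell^\circ$ is a product of lower triangular matrices. It is bounded by
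$$C\Theta_k^{m-1}\Big(1+m\sum_{j<k}(1-g_j)\Big)\le C\Theta_k^{m-1}(1-m\log\Theta_k)\le C\Theta_k^{m/2}.$$
In the same way, the multiplier of $G_\circ^{m-1}e_\ell^\circ$ is at most $C\Theta_{k+1}^{m/2}$. The first two claims follow from (17) and the telescoping bound
$$(m-1)(1-g_k)\Theta_{k+1}^{m-1}\le\Theta_k^{m-1}-\Theta_{k+1}^{m-1}.$$

For the third claim let $k\ge1$ and $t=2^k|\xi|/(2\pi)$. If $t\le1$, then $\Theta_k\le g_{k-1}\le1-t^2$. Otherwise $\Theta_k\le1/(4t^2)$. In both cases $\Theta_k\le(1+t^2)^{-1}$, so $\Theta_k^{m/2}\le C(1+s_\ell^2\xi^2)^{-1}$. The Cauchy–Schwarz inequality with weight $|s_\ell\xi|^{1/2}$ yields
$$s_\ell\|e_\ell^\circ\|_\infty^2\le C\int_{-\pi}^\pi\frac{|s_\ell\xi|^{1/2}}{1+s_\ell^2\xi^2}\,|\hat e|^2\,d\xi.$$
The fractions have a bounded sum over the dyadic values $s_\ell$. This proves (16), and with it the lemma for pieces without an inactive point.

*Step 3: stability in $L^{4/3}$.* Extend grid operators to $L^{4/3}(\mathbb R)^2$ by first averaging over cells. Consider $G^m$ on a grid of size $h'$, locked at both ends of the cell containing the origin. If $h'\to0$ and $mh'^2\to t>0$, then Lemma 4 shows that $G^m$ converges in operator norm to a limit $\mathcal H(t)$.

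Indeed, for $G_\circ^m$ this follows from Schur's test and dominated convergence. For $W_m$, bound the norm of an operator with kernel $k$ by $(\int(\int|k(x,x')|^4dx')^{1/3}dx)^{3/4}$ and use dominated convergence again. The operator $\Pi G^m$ has the same limit, because its rows are averages of neighbouring rows of $G^m$.

The identity $G^{m+m'}=G^mG^{m'}$ gives $\mathcal H(t+t')=\mathcal H(t)\mathcal H(t')$. By dilation, the norm of $\mathcal H(t)$ does not depend on $t$. The convergence holds for every sequence of positions of the grid. By dilation again, $U_\ell=\Pi G_\ell^m$ satisfies
$$\|U_\ell-\mathcal H(s_\ell^2)\|_{4/3}\le\varepsilon_m\qquad(\ell<L),$$
where $\varepsilon_m\to0$ depends only on $m$.

With $\mathcal H(0)=I$, every $\mathcal H(t)$ is a contraction in the equivalent norm $\sup_{t\ge0}\|\mathcal H(t)\,\cdot\,\|_{4/3}$. For $m_1$ large enough, a product of $k$ operators $U_\ell$ therefore has norm at most

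$$
C(1+C\varepsilon_m)^k\le C2^{k/8}. \tag{18}
$$

*Step 4: the effect of locking.* With $c$ from Lemma 4, put
$$a_\ell=s_\ell^{-1/2}\int\exp(-c|x|/s_\ell)\,|e_\ell^\circ(x)|\,dx.$$
Then $a_n\le C\|e\|$ and $a_\ell\le Cs_\ell^{1/2}\|e_\ell^\circ\|_\infty$. By (16), $\sum a_\ell^2\le C\|e\|^2$.

The difference $v_\ell=e_\ell-e_\ell^\circ$ satisfies $v_n=0$ and $v_{\ell-1}=U_\ell v_\ell+\Pi W_me_\ell^\circ$. Lemma 4 gives
$$|W_me_\ell^\circ(x)|\le Cs_\ell^{-1/2}a_\ell\exp(-c|x|/s_\ell),\qquad\text{so}\qquad \|\Pi W_me_\ell^\circ\|_{4/3}\le Cs_\ell^{1/4}a_\ell.$$
Put $b_\ell=s_\ell^{-1/4}\|v_\ell\|_{4/3}$. By (18), $b_\ell\le C\sum_{k>\ell}2^{-(k-\ell)/8}a_k$. Hence $\sum b_\ell^2\le C\|e\|^2$.

Finally write $G_\ell^{m-1}e_\ell=G_\circ^{m-1}e_\ell^\circ+\tilde v$, where $\tilde v=W_{m-1}e_\ell^\circ+G_\ell^{m-1}v_\ell$. Lemma 4 and Young's inequality give
$$\|\tilde v\|+s_\ell^{1/2}\|\tilde v\|_\infty+\sqrt m\,\|\mathbf 1_{i\ne0}\nabla\tilde v\|\le C(a_\ell+b_\ell).$$
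At the locked nodes, Lemma 4 also gives $|G_\circ^{m-1}e_\ell^\circ|\le Cs_\ell^{-1/2}a_\ell$. Since $h_\ell/s_\ell=m^{-1/2}$,
$$[G_\ell^{m-1}e_\ell]^2\le2\|(1-g)^{1/2}G_\circ^{m-1}e_\ell^\circ\|^2+Cm^{-1/2}(a_\ell^2+b_\ell^2).$$
Summing over $\ell$ proves the second assertion. The first follows from $\|e_{\ell-1}\|\le C(\|e_\ell^\circ\|+a_\ell+b_\ell)$. ∎

The last lemma converts a large resolvent into an eigenvalue, with constants independent of the dimension.

**Lemma 6 (Perturbations of bounded rank).** *Let $T=\mathcal N+\mathcal F$ act on a finite-dimensional Hilbert space, with $\|\mathcal N\|\le1/4$. Suppose that the norm and the rank of $\mathcal F$ are at most $a$. There is $k=k(a)\ge1$ such that $T$ has at most $k$ eigenvalues of modulus greater than $1/2$. If $1\notin\sigma(T)$, then*
$$\|(I-T)^{-1}\|\le C_a\min\{1,\operatorname{dist}(1,\sigma(T))\}^{-k}.$$

*Proof.* The function $f(t)=\det(I-t(I-t\mathcal N)^{-1}\mathcal F)$ is holomorphic for $|t|<4$, and its zeros $t_j$ are the reciprocals of the eigenvalues of $T$ of modulus above $1/4$. We have $f(0)=1$ and $|f|\le C_1:=(1+12a)^a$ for $|t|\le3$. Jensen's formula bounds the number of zeros in $|t|\le2$ by $\log C_1/\log(3/2)$.

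Divide $f$ by the Blaschke factors $2(t-t_j)/(4-\bar t_jt)$ of the zeros with $|t_j|<2$. The quotient $f_1$ has no zeros in $|t|<2$, and there $|f_1|\le C_1$ and $|f_1(0)|\ge1$. Harnack's inequality for $\log(C_1/|f_1|)$ gives $|f_1(1)|\ge C_1^{-2}$. Thus
$$|f(1)|\ge C_1^{-2}\prod_{|t_j|<2}\frac{|1-t_j|}3,\qquad |1-t_j|\ge\frac{\operatorname{dist}(1,\sigma(T))}{1+a}.$$

At most $2a$ singular values of $(I-\mathcal N)^{-1}(I-T)$ differ from $1$. All are at most $1+2a$, and their product is $|f(1)|$. Hence $\|(I-T)^{-1}\|\le C_a/|f(1)|$. ∎

**Theorem 7 (Locking and convergence of the V-cycle).** *There is an absolute constant $m_0$ such that the following holds under Assumption 1, for all $m\ge m_0$ and for any number of samples, sample values and weights.*

*(a) Suppose that a closed cell of the coarsest mesh contains two points of $\mathcal I\cup\{0,1\}$. Then, both for $K=M\chi$ and for the lumped variant,*
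$$\lim_{\nu\to0}\rho(T_\nu)\ge1-C_{m,\delta}\,h^{\gamma},\qquad \gamma=\gamma(m,\delta)>0.$$

*(b) There is $H_0(m,\delta)>0$ such that, for the lumped variant with $H\le H_0$ and any number of levels,*
$$\lim_{\nu\to0}\rho(T_\nu)\le\tfrac12.$$

*Proof.* By the reduction to one sample and Lemma 2, the limits exist and it suffices to study $T_0$. For (b) we must also cover $\mathcal I=\emptyset$.

In the setting of Lemma 5, unrolling (10) gives

$$
\langle\widehat T_ne,e'\rangle_n=\sum_{\ell_*<\ell\le n}\mathfrak a_\ell(G_\ell^me_\ell,G_\ell^me_\ell')+\langle\widehat T_{\ell_*}e_{\ell_*},e_{\ell_*}'\rangle_{\ell_*}.
$$

Let $\mathcal N_n$ and $\mathcal F_n$ be the operators defined by the sum and by the last term. Lemmas 3 and 5 yield

$$
\widehat T_n=\mathcal N_n+\mathcal F_n,\qquad
\|\mathcal N_n\|\le Cm^{-1/2},\qquad
\|\mathcal F_ne\|\le C\|\widehat T_{\ell_*}e_{\ell_*}\|,\qquad
\operatorname{rank}\mathcal F_n\le2/h_{\ell_*}. \tag{19}
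$$

*Part (a).* Here $H\ge\delta$. Let $\ell_*$ be the first level with $h_{\ell_*}\le\delta/(20m)$. We may assume that $h$ is small in terms of $m$ and $\delta$, and in particular that $L\ge\ell_*+2$.

For $\nu=0$, eliminating $\Delta y$ from (7) leaves a Galerkin problem for the positive definite matrix $AM^{-1}A$ on $\ker E$. Its solution is bounded uniformly in that subspace, so $\|\widehat T_{\ell_0}\|\le C_\delta$. By (10), $\|\widehat T_{\ell_*}\|\le C_{m,\delta}$. By (19), $\|\mathcal F_n\|$ and $\|\widehat T_n\|$ are at most $C_{m,\delta}$ for $\ell_*\le n<L$.

We now include the finest level and the variable $w$, using the norm $(\|e\|^2+h^5|w|^2)^{1/2}$. Let $x\in\mathcal I$. By (3) and (6), the smoothing steps on the two finest levels act as follows.

- On level $L$, the value $h^2w(x)$ becomes $\frac12h^2w(x)+3Fe(x)$, with $2$ in place of $3$ in the lumped case. The pair $e$ is updated by (9). For $K=M\chi$, one first adds $h^2w(x)/24$ to $Fe$ at $x\pm h$.
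- On level $L-1$, both locked basis functions equal $1/2$ at $x$. The value $h^2w(x)$ becomes $2Fe(x-h)+2Fe(x+h)$, whatever it was before.

Thus the finest smoother $\mathcal G$ differs from $G_\circ\oplus0$ by an operator of norm at most $C$ and rank at most $2/\delta$.

The coarse correction $\mathcal C$ maps $(e,w)$ to $\big((I-P\Pi+P\widehat T_{L-1}\Pi)e,\ w'\big)$. The vector $w'$ is produced by the last step on level $L-1$, whose input is
$$G_{L-1}^{m-1}(I-P\Pi+P\widehat T_{L-2}\Pi)G_{L-1}^m\Pi e.$$
Hence $\|\mathcal C\|\le C_{m,\delta}$.

It follows that the cycle $\mathcal G^m\mathcal C\mathcal G^m$ differs from
$$G_\circ^m\big(I-P\Pi+P\mathcal N_{L-1}\Pi\big)G_\circ^m\oplus0$$
by an operator whose norm and rank are at most $C_{m,\delta}$. We have $\|G_\circ^m\|\le C$ and $\|(1-g)^{1/2}G_\circ^{m-1}\|^2\le C/m$. By (12) and (19), the displayed operator has norm at most $Cm^{-1/2}$, which is at most $1/4$ for $m\ge m_0$. Compressing to the invariant subspace $X$ shows that $T_0$ satisfies the hypotheses of Lemma 6 with $a=C_{m,\delta}$.

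It remains to show that $(I-T_0)^{-1}$ is large. Let $x_*\in\mathcal I$ lie in the cell of the hypothesis, and consider the slope
$$Dp=\frac{p(x_*+h)-p(x_*-h)}{2h}.$$
On each intermediate level, both ends of the cell containing $x_*$ are locked nodes or boundary points. Every correction $\Delta p$ on that level therefore vanishes on $[x_*-h,x_*+h]$. The coarsest correction is affine on the given cell and vanishes at two of its points, so it vanishes on the cell too.

Only the $2m$ finest steps can change $Dp$. By (8), each changes it by at most $Ch^{1/2}$ times the norm of its input. Regarding $D$ as a functional on $X$, we obtain
$$|D(I-T_0)\mathbf v|\le C_{m,\delta}\,h^{1/2}\|\mathbf v\|\qquad(\mathbf v\in X).$$

Take $y=0$ and $w=0$. Let $p$ interpolate a smooth function that is supported in $|x-x_*|<\delta$ and equals $x-x_*$ for $|x-x_*|\le\delta/2$. This gives $\mathbf v_0\in X$ with $D\mathbf v_0=1$ and $\|\mathbf v_0\|\le C_\delta$. So either $1\in\sigma(T_0)$, or
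$$\|(I-T_0)^{-1}\mathbf v_0\|\ge h^{-1/2}/C_{m,\delta}.$$
In both cases Lemma 6 gives $\operatorname{dist}(1,\sigma(T_0))\le C_{m,\delta}h^{1/(2k)}$, which proves (a).

*Part (b).* Let $H\le\delta/(20m)$, and take $\ell_*=\ell_0$ and $n=L$ in (19). For $\mathcal I=\emptyset$ we have $\widehat T_{\ell_0}=0$, and the claim follows at once.

Otherwise $T_0$ is block triangular in $(e,w)$. Its $w$-block is zero, because $E$ is onto and so (7) annihilates errors of the form $(0,w)$. It remains to bound $\widehat T_Le$ when $p|_{\mathcal I}=0$.

Fix $x\in\mathcal I$. Let $e_\ell^*=(y^*,0)$, where $y^*$ is the level-$\ell$ interpolant of the Green function with pole $x$. Then $\langle\,\cdot\,,e_\ell^*\rangle_\ell$ evaluates the adjoint component at $x$. Moreover $G_\ell e_\ell^*=e_\ell^*$ and $[e_\ell^*]^2\le C_\delta h_\ell$.

Let $p_\ell$ be the adjoint component of $e_\ell$. Smoothing does not change its value at $x$, so
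$$p_\ell(x)-p_{\ell-1}(x)=\mathfrak a_\ell(G_\ell^me_\ell,G_\ell e_\ell^*).$$
Since $p_L(x)=0$, Lemmas 3 and 5 give $|p_{\ell_0}(x)|\le C_\delta H^{1/2}\|e\|$.

The pair $(y,p)$ represented by $\widehat T_{\ell_0}e_{\ell_0}$ satisfies
$$My+Ap=0,\qquad Ay\perp\ker E,\qquad Ep=Ep_{\ell_0}.$$
Let $q\in V_{\ell_0}$ interpolate a sum of disjoint smooth bumps of width $\delta$, with the constant value $p(x)$ on $[x-\delta/4,x+\delta/4]$ for each $x\in\mathcal I$. Then $p-q\in\ker E$, and
$$y^\top My=-y^\top Ap=-y^\top Aq\le C_\delta\|y\|\max_{\mathcal I}|p|.$$
Thus $\|\widehat T_{\ell_0}e_{\ell_0}\|\le C_\delta H^{1/2}\|e\|$. By (19),
$$\|\widehat T_Le\|\le\big(Cm^{-1/2}+C_\delta H^{1/2}\big)\|e\|,$$
which is at most $\frac12\|e\|$ for $m\ge m_0$ and $H\le H_0$. ∎

**Remark 2 (The smallest example).** Part (a) applies to $\mathcal I=\{\frac12+h\}$ with $H=\frac12$. For the same node and the lumped variant, part (b) shows that the two-level method converges uniformly for small $h$ in the limit $\nu\to0$. A two-level analysis therefore cannot detect this failure. For any other fixed $H$, part (a) applies to a control consisting of one pulse whose two switching nodes satisfy Assumption 1 and lie in one coarsest cell.

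**Remark 3 (Krylov acceleration).** By Lemma 6, the number of eigenvalues of $T_0$ outside $|z|\le1/2$ in part (a) is bounded independently of $h$. This is consistent with the observation in [1] that GMRES suffers much less than the stationary iteration. We prove no lower bound for GMRES.

## 4 A two-dimensional problem with a switching line

In two dimensions a single line of inactive nodes carries more slopes than any fixed coarsest mesh can correct. Let $d=2$ and $\kappa_-\le\kappa_j\le\kappa_+$. Put $x_*=\frac13(1-(-1)^Lh)$, an odd multiple of $h$, and let $\mathcal I$ consist of the interior nodes with $x_1=x_*$.

For an error with mean adjoint $\bar p$, define

$$
(D\bar p)_i=\frac{\bar p(x_*+h,ih)-\bar p(x_*-h,ih)}{2h},\qquad
\operatorname{sl}(\bar p)=\min_{v\in V_{\ell_0}}\|D\bar p-Dv\|_\infty .
$$

We call $h_\ell^{-2}|\varrho_j|+|\sigma_j|$ the *scaled residual* of the nodal solve (3).

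**Proposition 8 (Near conservation of the slope).** *Let $m\ge1$, $\theta\in(0,1]$ and $\nu>0$, and allow any correction from the coarsest space. Let $\Lambda$ bound the scaled residuals of all nodal solves in one V-cycle. Then that cycle changes $\operatorname{sl}(\bar p)$ by at most*
$$C\,m\,\Lambda\,\big(h+(\nu/h)^{1/3}\big),$$
*where $C$ depends only on $\kappa_\pm$.*

*Proof.* The coarsest correction does not change $\operatorname{sl}$. We have $\alpha_j\asymp1$ and $M_{ii}=h_\ell^2/2$, so (4) gives $|\Delta\bar p|\le C\Lambda h_\ell^2$ at every node. A step on level $L$ thus changes $D\bar p$ by at most $C\Lambda h$.

Let $\ell<L$. The strip $|x_1-x_*|\le h$ lies in one column of level-$\ell$ squares. Only basis functions centred on the sides of this column affect $D\bar p$. The distance from $x_*$ to these sides is at least $(h_\ell-h)/3\ge h_\ell/6$.

Each of these basis functions is therefore at least $1/6$ at the inactive node of its own height. It is then at least $1/12$ at $h_\ell/(12h)$ or more inactive nodes. By (5), $K_{ii}\ge c\,hh_\ell$. By (4), a step on level $\ell$ changes $D\bar p$ by at most
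$$C\Lambda\min\{h_\ell,\ \nu/(hh_\ell^2)\}.$$
The sum of these minima over dyadic $h_\ell$ is at most $C(\nu/h)^{1/3}$. ∎

**Remark 4 (Consequence for the iteration count).** Suppose that the $\kappa_j$ are uniformly Lipschitz. Take $y_j=0$, and let $p_j$ interpolate $(x_1-x_*)\varphi(x)$. Here $\varphi\in C_c^\infty(\mathcal D)$ is fixed and is not constant along $x_1=1/3$ inside some coarsest triangle. For small $h$, the value of $\operatorname{sl}$ for this error is bounded below, and its scaled residuals are bounded on all levels.

If the scaled residuals stay below $\Lambda$ throughout the iteration and $\nu\le h^4$, then halving $\operatorname{sl}$ takes at least $c/(m\Lambda h)$ cycles. For $\nu=h^4$ this is $c\,\nu^{-1/4}/(m\Lambda)$. Unlike Theorem 7, this conclusion is conditional. It does not exclude a large transient growth of the residuals followed by fast convergence.

## 5 A two-dimensional problem with a singular coarse matrix

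The nodal blocks of (1) are always invertible, as noted in [1]. The coarsest matrix need not be, because $M\chi$ is not symmetric.

**Proposition 9 (Breakdown of the coarse solve).** *Let $d=2$, $K=M\chi$ and $8h\le H\le1/4$. Let $x_0$ be the lower left corner of a coarsest square with four interior vertices, and let*
$$\mathcal I=x_0+h\,\{(2,1),\ (4,4),\ (4,5),\ (3,7)\}.$$
*For every choice of samples and weights there is $\nu>0$ such that $S_{\ell_0}$ is singular.*

*Proof.* Eliminating the states and adjoints shows that $S_{\ell_0}$ is singular exactly when $\nu I+\mathcal WK_{\ell_0}$ is. Here $\mathcal W=\widehat{\mathbb E}[A^{-1}MA^{-1}]$, formed on level $\ell_0$, is positive definite.

Let $E$ map the four vertex values of a coarsest function $v$ to $v|_{\mathcal I}$. Let $\tilde E$ map them to $h^{-2}(MP_{\ell_0}v)|_{\mathcal I}$. Both are well defined, since the fine basis functions of $\mathcal I$ are supported in the square. The only nonzero block of $K_{\ell_0}$ is $h^2\tilde E^\top E$. Let $\mathcal W_4$ be the corresponding principal block of $\mathcal W$. We need a positive root of
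$$f(\nu)=\det\big(\nu I_4+h^2\mathcal W_4\tilde E^\top E\big).$$

In fine-grid coordinates $(i,j)$, the coarsest functions on the square have the basis $1,\ i,\ j,\ (i-j)_+$. The stencil of $h^{-2}M$ has weight $1/2$ at the centre and $1/12$ at the six neighbours, so it reproduces affine functions. In this basis $E$ and $\tilde E$ therefore share their first three columns. These columns have rank three and are annihilated by $(1,-8,9,-2)$.

The last columns are $(1,0,0,0)^\top$ and $(1,\frac16,0,0)^\top$. Hence $\det E\ne0$ and
$$\frac{\det\tilde E}{\det E}=1-\frac86=-\frac13.$$
So $f(0)<0$, while $f(\nu)\to\infty$ as $\nu\to\infty$. ∎

In the lumped variant $K_{\ell_0}$ is positive semidefinite, so this breakdown cannot occur. The locking of Theorem 7(a) and Proposition 8 is present in both variants.

## 6 Conclusion

No fixed, sufficiently large number of smoothing steps makes the Galerkin collective V-cycle with damping $1/2$ uniformly convergent in $h$, $\nu$ and the inactive set. This already fails in one dimension with one inactive node, because the intermediate smoothers freeze the slope of the mean adjoint. For the lumped one-dimensional system under Assumption 1, a sufficiently fine coarsest mesh removes the obstruction in the limit $\nu\to0$.

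Two questions remain open. The first is whether Theorem 7(a) holds for every $m$ and with $\gamma=1$, as Proposition 8 suggests. The second is whether relaxing the vertices of each cell containing an inactive node as one block restores robustness.

## References

1. G. Ciaramella, F. Nobile, T. Vanzan, A multigrid solver for PDE-constrained optimization with uncertain inputs, arXiv:2302.13680.
2. G. Stadler, Elliptic optimal control problems with $L^1$-control cost and applications for the placement of control devices, *Comput. Optim. Appl.* 44 (2009), 159–181.
3. A. Borzì, K. Kunisch, D. Y. Kwak, Accuracy and convergence properties of the finite difference multigrid solution of an optimal control optimality system, *SIAM J. Control Optim.* 41 (2003), 1477–1497.
4. S. Takacs, W. Zulehner, Convergence analysis of multigrid methods with collective point smoothers for optimal control problems, *Comput. Vis. Sci.* 14 (2011), 131–141.
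5. A. Borzì, K. Kunisch, A multigrid scheme for elliptic constrained optimal control problems, *Comput. Optim. Appl.* 31 (2005), 309–333.
6. M. Engel, M. Griebel, A multigrid method for constrained optimal control problems, *J. Comput. Appl. Math.* 235 (2011), 4368–4388.
7. Y. He, J. Liu, Smoothing analysis of two robust multigrid methods for elliptic optimal control problems, arXiv:2203.13066.
8. A. Drăgănescu, Multigrid preconditioning of linear systems for semismooth Newton methods applied to optimization problems constrained by smoothing operators, arXiv:1106.0090.
9. A. Drăgănescu, J. Saraswat, Optimal-order preconditioners for linear systems arising in the semismooth Newton solution of a class of control-constrained problems, arXiv:1411.6065.
10. M. H. Wong, The symmetric V-cycle can diverge under the multigrid axioms for cell-centred discretisations, arXiv:2607.23391.
11. J. Schöberl, Multigrid methods for a parameter dependent problem in primal variables, *Numer. Math.* 84 (1999), 97–119.
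12. Y.-J. Lee, J. Wu, J. Xu, L. Zikatanov, Robust subspace correction methods for nearly singular systems, *Math. Models Methods Appl. Sci.* 17 (2007), 1937–1963.
13. D. Braess, W. Hackbusch, A new convergence proof for the multigrid method including the V-cycle, *SIAM J. Numer. Anal.* 20 (1983), 967–975.
14. J.-F. Coulombel, G. Faye, Generalized Gaussian bounds for discrete convolution powers, *Rev. Mat. Iberoam.* 38 (2022).
15. I. C. Gohberg, M. G. Kreĭn, *Introduction to the Theory of Linear Nonselfadjoint Operators*, American Mathematical Society, 1969.
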